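# Learning the Weights of Cross-Gradients: Near-Optimal Round Complexity for Decentralized Learning under Label Skew

Claude

*Autonomous unpublished manuscript*

## Abstract

On a network of diameter $D$, finding an $\varepsilon$-stationary point of an average of smooth losses takes $\Theta(DT)$ communication rounds in the worst case, where $T=L\Delta/\varepsilon^2$ is the iteration count of gradient descent. Label-skewed data have more structure, since the global loss is often a weighted average of the losses in a small neighborhood. A method that sees only gradients does not know these weights, and we determine the cost of learning them. For a neighborhood of radius $r$ and $C$ classes, the optimal number of rounds is
$$\widetilde\Theta\big(rT+D\min\{C,\;T^{2/3}\}\big).$$
It drops to $\widetilde\Theta(rT+D\min\{C,\sqrt T\})$ when each agent holds a single class. The upper bounds hold on every graph. The lower bounds match them on rings, chains and tori, and apply to all randomized algorithms with polynomially many oracle calls and unlimited message size. Our method, *Audited Cross-Gradients (ACG)*, stores a constant number of model-sized vectors per agent. Its $T^{2/3}$ guarantee extends to stochastic gradients, to signed weights, and to neighborhoods that only approximate the global loss.

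## 1 Introduction

Training data are often spread over devices that cannot pool them. In decentralized learning these devices train a common model by exchanging messages with their neighbors in a graph. No server is needed, but information may take $D$ rounds to cross the network.

Lian et al. (2017) showed that decentralized SGD asymptotically matches centralized SGD. Later work identified the price of the network. Scaman et al. (2017) proved that the diameter multiplies the iteration count for strongly convex problems. Lu and De Sa (2021) and Yuan et al. (2022) established the corresponding non-convex results, and Tyurin and Richtárik (2024) treated general delays. For arbitrary heterogeneous losses, the product $DT$ cannot be improved.

The most studied form of non-IID data is label skew, and several methods try to exploit it through neighborhoods. Cross-Gradient Aggregation (Esfandiari et al., 2021) evaluates a model on its neighbors' data and projects the resulting gradients. Neighborhood Gradient Clustering (NGC; Aketi et al., 2022), the starting point of this paper, replaces the projection by an average with fixed weights. It performs well empirically, although its stated rate requires the gradient dissimilarity to vanish as the horizon grows. Bellet et al. (2022) and Le Bars et al. (2023) design topologies from known label proportions. Dandi et al. (2022) and Du and Wai (2026) adapt mixing weights during training. To our knowledge, none of these guarantees removes the network factor from the term proportional to $T$.

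A separate line of work saves communication when a given surrogate has nearly the same Hessian as the objective (Shamir et al., 2014; Chayti and Karimireddy, 2024). Under label skew, neither a local loss nor a uniform neighborhood average need have this property. We therefore ask: *if a neighborhood holds the right data in unknown proportions, how often must the rest of the network be consulted?*

We answer this question up to logarithmic factors. ACG takes steps along a weighted average of cross-gradients from one neighborhood. Occasionally it *audits* a step by comparing it with the global gradient. A large discrepancy reveals information about the correct weights, and the total amount of such information is bounded.

**Contributions.**

- We prove that ACG competes with the best weights in hindsight at an additive cost of $\widetilde O(DT^{2/3})$ rounds. This holds for any number of classes, with stochastic gradients, and without bounded gradient dissimilarity (Theorem 4.3).
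- With exact gradients, we reduce the additive cost to $O(DC)$, and to $\widetilde O(D\sqrt T)$ for single-class agents (Theorem 4.4).
- We prove that all these round bounds are optimal up to logarithms (Theorem 5.3).

The lower bounds concern methods that access data through loss values and gradients, as NGC does. If agents can publish histograms over a shared label set, the weights can be computed directly and $O(rT+D)$ rounds suffice. Our setting includes the cases where histograms are withheld or the classes are unlabeled subpopulations.

## 2 Background

There are $N\ge2$ agents on a connected undirected graph of diameter $D$. They minimize
$$\mathcal F(x)=\frac1N\sum_{i=1}^N f_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}F_i(x;\xi),\qquad x\in\mathbb R^d .$$
An algorithm alternates *stages*, in which agents query their own losses, with *rounds*, in which they send messages to their neighbors.

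Fix an agent $v$, called the *center*, and a radius $1\le r\le D$. Let $B$ be the set of agents within $r$ hops of $v$, and put $m=|B|$ and $\lambda=\ln(2m)$. The center must output $\hat x$ with $\mathbb E\|\nabla\mathcal F(\hat x)\|\le\varepsilon$. Broadcasting it costs $D$ further rounds. The graph, $v$, $r$ and the constants in Section 4 are known to the algorithm.

A *cross-gradient* is a gradient of one agent's loss at another agent's model. Along a breadth-first tree, the center can send out a model and receive a weighted sum of cross-gradients. A *local sum*, over $B$, takes $2r$ rounds. A *global sum*, over all agents, takes at most $2D$ rounds.

Under label skew, $f_i=\sum_{c=1}^C\pi_{ic}\phi_c$, where $\phi_c$ is the loss on class $c$ and $\pi_i$ is the label distribution of agent $i$. If the global label distribution equals $\sum_{j\in B}a_j^*\pi_j$, then
$$\mathcal F=\sum_{j\in B}a_j^*f_j .$$
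For single-class agents, such weights exist whenever every class occurs in $B$. If classes are assigned independently and uniformly, this happens with probability at least $0.99$ once $m\ge C\ln(100C)$, however large $N$ is.

## 3 Audited Cross-Gradients

### 3.1 The ACG algorithm

Every estimate in Algorithm 1 uses fresh samples. Each participating agent draws a batch of size $b_1$ in lines 2–4, and two batches of size $b_2$ in line 5. We read $0/0$ as $0$.

> **Algorithm 1: Audited Cross-Gradients**
>
> **Input:** initial model $x^0$, epoch length $K$, number of epochs $J$, weights $a_j=1/m$ for $j\in B$.
>
> In each of $J$ epochs the center does the following.
>
> 1. Let $x_0$ be the current model. Draw $\tau$ uniformly from $\{0,\dots,K-1\}$.
> 2. Estimate $c\approx\nabla\mathcal F(x_0)-\sum_{j\in B}a_j\nabla f_j(x_0)$ by one global sum.
> 3. For $t=0,\dots,K-1$, estimate $g_t\approx c+\sum_{j\in B}a_j\nabla f_j(x_t)$ by a local sum and set $x_{t+1}=x_t-\frac{\varepsilon}{2L}\frac{g_t}{\|g_t\|}$.
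> 4. Estimate the audit error $e\approx g_\tau-\nabla\mathcal F(x_\tau)$ by a global sum.
> 5. Collect the scores $\ell_j\approx\langle e,\nabla f_j(x_\tau)-\nabla f_j(x_0)\rangle$ for $j\in B$.
> 6. Update $a$ from the scores, and make $x_K$ the current model.
>
> **Output:** a uniformly random one of the $JK$ points queried in line 3.

For $r=1$, the local sums of the first epoch are NGC's data-variant cluster means. Line 2 is the usual gradient correction (Johnson and Zhang, 2013; Shamir et al., 2014).

**Multiplicative rule.** Let $A\ge1$ and $n>0$ be given. For a probability vector $p$ on $B\times\{+,-\}$, put $a_j(p)=A(p_{j,+}-p_{j,-})$ and
$$\mathcal P=\Big\{p:\ \sum_j a_j(p)=1,\ \ \|a(p)\|_2^2\le 1/n\Big\}.$$
Start at the maximum-entropy point of $\mathcal P$, which gives $a_j=1/m$ by symmetry. In line 6, use a rate $\eta>0$ and set, coordinatewise,
$$\nu_{j,\pm}=\mp\eta A\ell_j,\qquad \tilde p\propto p\,(1+\nu+\nu^2).$$
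Then replace $p$ by $\arg\min_{p'\in\mathcal P}\mathrm{KL}(p'\|\tilde p)$. This is exponentiated-gradient regression (Kivinen and Warmuth, 1997). The multiplier, in the style of Catoni (2012), lets us work with second moments only.

### 3.2 Two variants for exact gradients

**Clustering rule.** Maintain a partition of all agents, initially with one cluster. Each cluster $U$ spreads the weight $|U|/N$ equally over $U\cap B$. At an audit, all agents compute scores, and each cluster is split according to their values. The center announces the (cluster, score) pairs occurring in $B$, and the new cluster sizes are summed along the tree.

**Span test.** This variant answers the gradient queries of any centralized method. It adapts the "knows what it knows" learner for linear functions (Li et al., 2008). The center stores linear equations $\langle a,\ell\rangle=\text{value}$ and a solution $a$. For a query $x$, it draws a standard Gaussian $w\in\mathbb R^d$ and collects $\ell=(\langle w,\nabla f_j(x)\rangle)_{j\in B}$.

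- If $\ell$ is in the span of the stored vectors, it answers with the local sum $\sum_j a_j\nabla f_j(x)$.
- Otherwise it answers with the global sum $\nabla\mathcal F(x)$, stores the equation $\langle a,\ell\rangle=\langle w,\nabla\mathcal F(x)\rangle$, and solves for $a$ again.

## 4 Convergence Analysis of ACG

A function is $L$-smooth if its gradient is $L$-Lipschitz.

**Assumption 1 (Smoothness).** Each $f_i$ is $L$-smooth, $\mathcal F(x^0)-\inf\mathcal F\le\Delta$, and $T=L\Delta/\varepsilon^2\ge1$.

**Assumption 2 (Bounded variance).** Stochastic gradients are unbiased, use independent samples, and have variance at most $\sigma^2$.

**Assumption 3 (Coverage).** There is an unknown $a^*\in\mathbb R^B$ with
$$\sum_j a^*_j=1,\qquad\|a^*\|_1\le A,\qquad\|a^*\|_2^2\le1/n,$$
such that $\mathcal F-\sum_j a_j^*f_j$ is $\delta$-smooth.

Assumption 3 always holds with $A=1$, $n=m$ and $\delta=2L$. Under the label skew of Section 2 it holds with $\delta=0$. The case $A=1$ corresponds to nonnegative weights, and $n\le m$ is the effective number of agents being averaged.

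Let $e^{(k)}$ be the audit error in epoch $k$. All proofs are in the Appendix.

**Lemma 4.1.** *Under Assumptions 1–2, if $JK\ge8T$, then for any weight rule*
$$\mathbb E\|\nabla\mathcal F(\hat x)\|\le\frac\varepsilon2+\frac2J\sum_{k=1}^J\mathbb E\|e^{(k)}\|.$$

The next lemma shows that the audits cannot keep finding large errors.

**Lemma 4.2.** *(a) Under Assumptions 1–3, put $G^2=K^2\varepsilon^2/4+2\sigma^2/b_2$. The multiplicative rule with $\eta=1/(8A^2G^2)$ satisfies*
$$\frac1J\sum_k\mathbb E\|e^{(k)}\|^2\le\frac{32A^2G^2\lambda}{J}+2\Big(\frac{3\sigma}{\sqrt{nb_1}}+\frac{\delta K\varepsilon}{2L}\Big)^2 .$$
*(b) Suppose Assumption 1 holds, gradients are exact, and every $f_i$ equals some $f_j$ with $j\in B$. The clustering rule satisfies $\sum_k\|e^{(k)}\|\le K\varepsilon\ln m$.*

**Theorem 4.3.** *Under Assumptions 1–3, ACG with the multiplicative rule and the parameters of Appendix A.3 achieves $\mathbb E\|\nabla\mathcal F(\hat x)\|\le\varepsilon$ in*
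$$O\Big(rT+D\min\Big\{T,\ \frac{\delta}{L}T+(AT)^{2/3}\lambda^{1/3}\Big\}\Big)$$
*rounds. Each agent draws $O\big(T+\frac{T\sigma^2}{n\varepsilon^2}+\frac{A^2\lambda\sigma^2}{\varepsilon^2}\big)$ samples.*

The term $T\sigma^2/(n\varepsilon^2)$ is the sample cost of minibatch SGD on $n$ agents with IID data.

We now define two classes of problems. Both have exact gradients and satisfy Assumption 1.

- In the *mixture class* $\mathcal M(C,A)$, the losses span a space of dimension at most $C$, and Assumption 3 holds with $\delta=0$ and $n=A^{-2}$.
- In the *single-class family* $\mathcal S(C)$, there are at most $C$ distinct losses, and each occurs in $B$.

Note that $\mathcal S(C)\subseteq\mathcal M(C,1)$.

**Theorem 4.4.** *(a) On $\mathcal M(C,A)$, the span test almost surely answers any $T'$ adaptive queries to $\nabla\mathcal F$ exactly, in $O(rT'+DC)$ rounds. In particular, gradient descent finds an $\varepsilon$-stationary point in $O(rT+DC)$ rounds.*

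*(b) On $\mathcal S(C)$, ACG with the clustering rule achieves $\mathbb E\|\nabla\mathcal F(\hat x)\|\le\varepsilon$ in $O(rT+D\sqrt{T\lambda})$ rounds.*

Part (a) also applies to Nesterov's method. For strongly convex $\mathcal F$ with condition number $\kappa$, it gives $O(r\sqrt\kappa\log(1/\varepsilon)+DC)$ rounds.

## 5 Lower Bounds

The standard construction splits the links of a chain function between distant agents (Arjevani and Shamir, 2015; Scaman et al., 2017). Under exact coverage it cannot force repeated trips across the network, because every link is visible somewhere in $B$.

We instead hide a direction at each link. Two distant groups hold additive shares of that direction. The neighborhood can represent every candidate direction, but cannot tell which is correct. The gating follows Carmon et al. (2020).

Write $x=(x_1,\dots,x_M)$ with blocks in $\mathbb R^q$, and fix unit vectors $s_1,\dots,s_M\in\mathbb R^q$. Put
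$$z_t=\frac{x_t}{\sqrt{1+\|x_t\|^2}},\qquad y_t=\langle s_t,z_t\rangle,\qquad y_0=1 .$$
Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0.8]$ and $1$ on $[0.9,\infty)$. For $\theta=(\theta_1,\dots,\theta_M)$ define
$$h(x;\theta)=\frac{\|x\|^2}{60}-\sum_{t=1}^M\chi(y_{t-1})\big(1+\langle\theta_t,z_t\rangle\big).\tag{1}$$
This function is affine in $\theta$, so averaging losses amounts to averaging their parameters.

**Lemma 5.1.** *There are absolute constants $c_1,c_2>0$ such that:*

1. *If $\Gamma\ge1$ and $\max_t\|\theta_t\|\le\Gamma$, then $h(\cdot;\theta)$ is $c_2\Gamma$-smooth.*
2. *$h(0;s)-\inf h(\cdot;s)\le2M$.*
3. *If $y_M\le0.9$, then $\|\nabla h(x;s)\|\ge c_1$.*

Now let $s,\alpha\in\{\pm q^{-1/2}\}^{Mq}$ be independent and uniform. Let $S_1,S_2$ be disjoint sets of agents. We call parameters $\theta^1,\dots,\theta^N$ a *$\Gamma$-sharing between $S_1$ and $S_2$* if:

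- their mean is $s$, and every block has norm at most $\Gamma$;
- $\theta^i_t$ is a function of $\alpha_t$ for $i\in S_1$, and a function of $s_t-\alpha_t$ for $i\in S_2$;
- all other $\theta^i$ are deterministic.

Below, algorithms may be randomized and may send messages of any size. Each agent may make at most $Q$ calls to an exact value-and-gradient oracle. Set $q=\lceil600\ln(4N(Q+1)T^2)\rceil$.

**Lemma 5.2.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Take a $\Gamma$-sharing between sets at distance $\rho$, with $\Gamma\ge1$ and $M\Gamma\le c_0T$. After a common rescaling, the losses $h(\cdot;\theta^i)$ satisfy Assumption 1 with $x^0=0$. Every algorithm using fewer than $M\rho/2$ rounds has $\mathbb E\|\nabla\mathcal F(\hat x)\|\ge2\varepsilon$ on this random instance.*

Let $D_*$ be the largest distance between two sets that each contain at least $N/4$ agents. On rings, chains and two-dimensional tori, opposite bands of agents show that $D_*=\Omega(D)$.

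**Theorem 5.3.** *Suppose that $r\le D_*$, that some ball of radius $r$ contains at least $C\ge3$ agents, and that $T$ exceeds an absolute constant. Put $\Lambda=\ln(NQT)$. Consider an algorithm that achieves $\mathbb E\|\nabla\mathcal F(\hat x)\|\le\varepsilon$ throughout a class, for every center and dimension. It needs*
$$\Omega\Big(rT+D_*\min\Big\{\frac C\Lambda,\ \frac{(AT)^{2/3}}{\Lambda^{1/3}},\ T\Big\}\Big)\quad\text{rounds on }\mathcal M(C,A),$$
$$\Omega\Big(rT+D_*\min\Big\{\frac C\Lambda,\ \frac{\sqrt T}{\Lambda^{1/4}}\Big\}\Big)\quad\text{rounds on }\mathcal S(C).$$
*If $\mathcal M(C,A)$ is enlarged to allow a residual $\delta\in(0,2L]$ in Assumption 3, then $\Omega(D_*\delta T/L)$ rounds are also necessary.*

For $A=1$ the hard instances are label-skew instances in which $B$ contains a single-class agent of every class. Combining Theorems 4.3, 4.4 and 5.3 gives the main result.

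**Corollary 5.4.** *Under the hypotheses of Theorem 5.3, suppose $D_*=\Omega(D)$. Among algorithms with $\mathrm{poly}(N,T)$ oracle calls, the optimal round complexities are those in the last three rows of Table 1, where $\widetilde\Theta$ hides powers of $\log(NT)$.*

**Table 1.** Rounds needed to reach an $\varepsilon$-stationary point with exact gradients.

| Local losses | Rounds |
|---|---|
| Arbitrary (Lu and De Sa, 2021) | $\Theta(DT)$ |
| Mixtures, signed weights | $\widetilde\Theta(rT+D\min\{C,(AT)^{2/3},T\})$ |
| Mixtures, nonnegative weights | $\widetilde\Theta(rT+D\min\{C,T^{2/3}\})$ |
| One class per agent | $\widetilde\Theta(rT+D\min\{C,T^{1/2}\})$ |

**Resource use.** In ACG, each agent stores, and each message carries, $O(1)$ vectors and $O(m)$ scalars. Agents outside $B$ compute only $O(J)$ minibatch gradients. The span test stores $O(mC)$ additional scalars at the center.

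## 6 Conclusion

When a neighborhood covers the classes, its cross-gradients can stand in for the global gradient on most iterations. Learning the right weights costs about $\min\{C,T^{2/3}\}$ trips across the network, or $\min\{C,\sqrt T\}$ for single-class agents, and these counts are optimal up to logarithms.

The gain requires a covering radius well below the diameter, as is typical when agents greatly outnumber classes. Theorem 4.4 uses exact gradients and exact comparisons. Its stochastic counterpart, the optimal sample complexity, and the optimal exponent for convex losses remain open.

## A Appendix

### A.1 Proof of Lemma 4.1

Put $E_t=\|g_t-\nabla\mathcal F(x_t)\|$. As in Cutkosky and Mehta (2020),
$$\Big\langle\nabla\mathcal F(x_t),\frac{g_t}{\|g_t\|}\Big\rangle\ge\|g_t\|-E_t\ge\|\nabla\mathcal F(x_t)\|-2E_t ,$$
and this also holds when $g_t=0$. Smoothness gives
$$\mathcal F(x_{t+1})\le\mathcal F(x_t)-\frac{\varepsilon}{2L}\Big(\|\nabla\mathcal F(x_t)\|-2E_t-\frac\varepsilon4\Big).$$
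Sum over all $JK$ steps. Writing $\bar E$ for the average of $\mathbb E E_t$ over these steps, we obtain
$$\mathbb E\|\nabla\mathcal F(\hat x)\|\le\frac{2T\varepsilon}{JK}+\frac\varepsilon4+2\bar E\le\frac\varepsilon2+2\bar E .$$
Within an epoch, $\tau$ is independent of the path, and the estimate in line 4 is conditionally unbiased. Jensen's inequality therefore gives $\frac1K\sum_t\mathbb EE_t=\mathbb EE_\tau\le\mathbb E\|e\|$. ∎

### A.2 Proof of Lemma 4.2

Fix an epoch and put $u_i=\nabla f_i(x_\tau)-\nabla f_i(x_0)$. Since $\|x_\tau-x_0\|\le K\varepsilon/(2L)$, we have $\|u_i\|\le K\varepsilon/2$.

**Part (a).** Extend $a$ by zero outside $B$. The coefficient vectors in lines 2, 3 and 4 have squared norms $\|a\|_2^2-1/N$, $\|a\|_2^2$ and $1/N$. Each is at most $1/n$, so each estimate has variance at most $\sigma^2/(nb_1)$. Hence
$$e=\nabla\mathcal F(x_0)+\sum_j a_ju_j-\nabla\mathcal F(x_\tau)+\zeta,\qquad(\mathbb E\|\zeta\|^2)^{1/2}\le\frac{3\sigma}{\sqrt{nb_1}} .$$
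Put $R=\mathcal F-\sum_j a^*_jf_j$ and $w=\nabla R(x_\tau)-\nabla R(x_0)-\zeta$. Then
$$\sum_j(a_j-a_j^*)u_j=e+w,\qquad(\mathbb E\|w\|^2)^{1/2}\le\frac{3\sigma}{\sqrt{nb_1}}+\frac{\delta K\varepsilon}{2L}.\tag{2}$$

There is $p^*\in\mathcal P$ with $a(p^*)=a^*$. To construct it, take the positive and negative parts of $a^*/A$ and spread the remaining mass uniformly.

We use the Pythagorean inequality of Csiszár (1975): if $p^+$ minimizes $\mathrm{KL}(\cdot\|\tilde p)$ over a closed convex set containing $p^*$, then $\mathrm{KL}(p^*\|p^+)\le\mathrm{KL}(p^*\|\tilde p)$. Applied to the uniform distribution, it shows that the initial divergence is at most $\lambda$.

For every real $\nu$, we have $(1+\nu+\nu^2)(1-\nu+\nu^2)\ge1$, and both factors are positive. Thus
$$\ln(1+\nu+\nu^2)\ge-\ln(1-\nu+\nu^2)\ge\nu-\nu^2.$$
Applying $\ln(1+x)\le x$ to the normalizing constant of $\tilde p$, we get
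$$\mathrm{KL}(p^*\|p^+)-\mathrm{KL}(p^*\|p)\le\langle p-p^*,\nu\rangle+\langle p+p^*,\nu^2\rangle .\tag{3}$$

Condition on everything preceding line 5. The first term on the right of (3) equals $-\eta\langle a-a^*,\ell\rangle$. By (2), its conditional mean is
$$-\eta\langle e,e+w\rangle\le-\frac\eta2\|e\|^2+\frac\eta2\|w\|^2 .$$
Each $\ell_j^2$ has conditional mean at most $G^2\|e\|^2$. So the second term has conditional mean at most $2\eta^2A^2G^2\|e\|^2=\frac\eta4\|e\|^2$.

Summing (3) over the epochs gives
$$\sum_k\mathbb E\|e^{(k)}\|^2\le\frac{4\lambda}\eta+2\sum_k\mathbb E\|w^{(k)}\|^2 .$$
Substituting $\eta$ and (2) proves (a).

**Part (b).** Agents with equal losses have equal scores and are never separated. Hence every cluster meets $B$, and the potential
$$\Phi=\sum_U\frac{|U|}N\ln|U\cap B|$$
lies in $[0,\ln m]$.

Suppose an audit splits $U$ into parts $U'$. Define two probability vectors on these parts by
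$$\mu_U(U')=\frac{|U'|}{|U|},\qquad\mu'_U(U')=\frac{|U'\cap B|}{|U\cap B|},$$
and put $V=\sum_U\frac{|U|}N\|\mu_U-\mu'_U\|_1$.

With exact gradients, $e=\sum_j a_ju_j-\frac1N\sum_iu_i$. Take the inner product with $e$, and write $\ell_{U'}$ for the common score on $U'$:
$$\|e\|^2=\sum_U\frac{|U|}N\sum_{U'\subseteq U}\big(\mu'_U(U')-\mu_U(U')\big)\ell_{U'}\le\frac{K\varepsilon}2\|e\|\,V .$$
For any probability vectors $\mu,\mu'$,
$$\sum\mu\ln\frac1{\mu'}\ge1-\sum\mu\mu'\ge1-\sum\min\{\mu,\mu'\}=\frac12\|\mu-\mu'\|_1 .$$
The audit therefore decreases $\Phi$ by at least $V/2\ge\|e\|/(K\varepsilon)$. Summing over audits proves (b). ∎

### A.3 Proof of Theorem 4.3

Reading $L/0$ as $\infty$, choose
$$K=\max\Big\{1,\Big\lfloor\min\Big\{\frac L{8\delta},\Big(\frac{T}{64A^2\lambda}\Big)^{1/3}\Big\}\Big\rfloor\Big\},\qquad J=\Big\lceil\frac{8T}K\Big\rceil,$$
$$b_1=1+\Big\lfloor\frac{48^2\sigma^2}{n\varepsilon^2}\Big\rfloor,\qquad b_2=1+\Big\lfloor\frac{64^2A^2\lambda\sigma^2}{J\varepsilon^2}\Big\rfloor ,$$
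and take $\eta$ as in Lemma 4.2(a).

If $K=1$, then $x_\tau=x_0$ and $e=\zeta$, so $\mathbb E\|e\|\le\varepsilon/16$.

If $K\ge2$, then $J\ge512A^2\lambda K^2$ and $\delta K/L\le1/8$. Lemma 4.2(a) gives
$$\frac1J\sum_k\mathbb E\|e^{(k)}\|^2\le\frac{\varepsilon^2}{64}+\frac{\varepsilon^2}{64}+2\Big(\frac\varepsilon{16}+\frac\varepsilon{16}\Big)^2=\frac{\varepsilon^2}{16}.$$

In both cases the average expected audit error is at most $\varepsilon/4$, and Lemma 4.1 gives the required accuracy.

An epoch costs $O(D+rK)$ rounds and at most $(K+2)b_1+2b_2$ samples per agent. We have $JK\le9T$ and
$$J=O\big(\min\{T,\ \delta T/L+(AT)^{2/3}\lambda^{1/3}\}\big).$$
Both complexity bounds follow. ∎

### A.4 Proof of Theorem 4.4

**Part (a).** The vector $a^*$ satisfies every stored equation, so the system is always solvable.

Condition on the history and the query $x$. The map $w\mapsto\ell(w)$ is linear, so the vectors $w$ for which $\ell(w)$ lies in the stored span form a subspace of $\mathbb R^d$. If this subspace is proper, the Gaussian avoids it almost surely, and the answer is the global sum. Otherwise $\langle a-a^*,\ell(w)\rangle=0$ for every $w$, which means that $\sum_j a_j\nabla f_j(x)=\nabla\mathcal F(x)$.

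Expanding the losses in a basis of their span shows that all vectors $\ell$ lie in a fixed space of dimension at most $C$. The stored vectors are linearly independent, so there are at most $C$ global sums. Finally, gradient descent with step $1/L$ encounters an $\varepsilon$-stationary point within $\lceil2T\rceil$ queries.

**Part (b).** Take $K=\max\{1,\lfloor\sqrt{T/\lambda}\rfloor\}$ and $J=\lceil8T/K\rceil=O(\sqrt{T\lambda})$. If $K=1$, all audit errors vanish. Otherwise $J\ge8K\lambda$, and Lemma 4.2(b) bounds their average by $\varepsilon/8$. Apply Lemma 4.1 and count rounds as in A.3. ∎

### A.5 Proof of Lemma 5.1

**Property 1.** The map $x_t\mapsto z_t$ and its first two derivatives are bounded by absolute constants. Each summand of (1) therefore has Hessian norm $O(\Gamma)$. Summands whose indices have the same parity involve disjoint blocks, so the full Hessian also has norm $O(\Gamma)$.

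**Property 2.** We have $h(0;s)=-1$ and $h(\cdot;s)\ge-2M$.

**Property 3.** Let $t\ge1$ be the first index with $y_t\le0.9$, so that $\chi(y_{t-1})=1$. Then
$$\nabla_{x_t}h(x;s)=\frac{x_t}{30}-\omega\,\frac{s_t-y_tz_t}{\sqrt{1+\|x_t\|^2}},\qquad\omega=1+\chi'(y_t)(1+y_{t+1}),\tag{4}$$
with $\omega=1$ when $t=M$. In particular, $\omega\in[1,\,1+2\max\chi']$.

If (4) vanished, $z_t$ would be parallel to $s_t$. This gives $z_t=y_ts_t$ and then
$$\frac{y_t}{30}=\omega(1-y_t^2)^2 .$$
The equation is impossible for $-1<y_t\le0$. For $0<y_t\le0.9$, its left side is at most $0.03$ and its right side is at least $0.0361$. Hence (4) never vanishes.

By a rotation, we may assume that $s_t$ is a fixed vector and $x_t$ lies in a fixed plane containing it. The norm of (4) is continuous on the closed set of admissible pairs $(x_t,\omega)$, and tends to infinity with $\|x_t\|$. It therefore has a positive minimum, independent of $q$ and $M$. ∎

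### A.6 Proof of Lemma 5.2

**Scaling.** Set $f_i(x)=\beta\,h(x/\gamma;\theta^i)$, where
$$\gamma=\frac{4c_2\Gamma\varepsilon}{c_1L},\qquad\beta=\frac{4\varepsilon\gamma}{c_1}.$$
Then $\mathcal F(x)=\beta h(x/\gamma;s)$. By Lemma 5.1, each $f_i$ is $L$-smooth. The initial gap is at most $2M\beta$, which is at most $\Delta$ if $c_0\le c_1^2/(32c_2)$. Moreover, $\|\nabla\mathcal F(x)\|\ge4\varepsilon$ whenever $y_M(x/\gamma)\le0.9$. We work in unscaled coordinates from now on.

**An idealized execution.** Divide the stages into consecutive phases of $\lceil\rho/2\rceil$ stages. With fewer than $M\rho/2$ rounds, the output is produced in one of the first $M$ phases. Count the output as one more query.

Let $h_t$ be (1) with the sum stopped after its $t$-th term. It depends only on $s_1,\dots,s_{t-1}$ and $\theta_1,\dots,\theta_t$. In the idealized execution, queries of agent $i$ in phase $t$ are answered using $h_t(\cdot;\theta^i)$.

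Call a query in phase $t$ *lucky* if $y_{t'}>0.8$ for some $t'\ge t$. At any other query, $h_t$ and $h$ have the same value and gradient. If the idealized execution has no lucky query, it therefore coincides with the real one by induction, and its output has $y_M\le0.8$.

**Probability of a lucky query.** Fix an agent, a phase $t$, and the index of a query within that phase. Condition on the algorithm's randomness and on all blocks of $s$ and $\alpha$ before $t$. This fixes the state of the network at the start of the phase.

The query is independent of $s_{t'}$ for $t'>t$. Within the phase, the agent hears only from agents at distance less than $\rho/2$, and these cannot include members of both $S_1$ and $S_2$. The query is thus a function of $\alpha_t$ alone, or of $s_t-\alpha_t$ alone.

If the query is independent of $s_{t'}$, Hoeffding's inequality gives $\Pr(y_{t'}>0.8)\le e^{-0.32q}$. This covers all $t'>t$. It also covers $t'=t$ when the query depends on $\alpha_t$ alone.

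In the remaining case, condition on $s_t-\alpha_t$. This reveals $s_t$ on the support of that vector and leaves the other signs independent and uniform. Except with probability $e^{-q/200}$, the support has size at most $0.55q$, and so contributes at most $\sqrt{0.55}$ to $y_t$. The other coordinates contribute more than $0.8-\sqrt{0.55}$ with probability at most
$$\exp\big(-q(0.8-\sqrt{0.55})^2/2\big)\le e^{-q/600}.$$

A union bound over agents, phases, query indices and blocks bounds the probability of a lucky query by $2N(Q+1)M^2e^{-q/600}$. Since $M\le T$, this is at most $1/2$. Hence $\|\nabla\mathcal F(\hat x)\|\ge4\varepsilon$ with probability at least $1/2$. ∎

### A.7 Proof of Theorem 5.3

Fix sets $S_1,S_2$ of at least $N/4$ agents each, at distance $D_*$. It suffices to prove each term separately. Note that $q=O(\Lambda)$.

**Step 1: the terms $rT$ and $D_*\delta T/L$.** Let $S_2'\supseteq S_2$ consist of all agents at distance at least $r$ from $S_1$. Assign
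$$\theta^i=\frac N{|S_1|}\alpha\ \text{ on }S_1,\qquad\theta^i=\frac N{|S'_2|}(s-\alpha)\ \text{ on }S'_2,\qquad\theta^i=0\ \text{ elsewhere}.\tag{5}$$
This is an $8$-sharing between sets at distance $r$. Take $v$ to be an endpoint of a shortest path between the two sets. Every loss then occurs in $B$, so the instance lies in $\mathcal S(3)$. Lemma 5.2 with $M=\lfloor c_0T/8\rfloor$ gives $\Omega(rT)$.

For the residual term, use (5) with $S_2$ in place of $S_2'$, and apply Lemma 5.2 with $\delta/2$ in place of $L$. The difference between $\mathcal F$ and any convex combination of the losses is then $\delta$-smooth. This gives $\Omega(D_*\delta T/L)$ unless $\delta T/L=O(1)$, a case covered by Step 2.

From now on, $v$ is the center of a ball containing at least $C$ agents.

**Step 2: the bound $\Omega(D_*)$.** If $D_*\le2r$, this follows from Step 1. Otherwise one of the two sets, say $S_1$, is at distance at least $D_*/2>r$ from $v$.

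Use the three losses $Lx^2/2+16\varepsilon jx$ on $\mathbb R$, where $j\in\{-1,0,1\}$. Place one copy of each in $B$, give all of $S_1$ a common sign $j=\pm1$, and give the remaining agents $j=0$. For $T\ge128$, both instances lie in $\mathcal S(3)$. Their global gradients differ by at least $8\varepsilon$ everywhere, and $v$ cannot distinguish them in fewer than $D_*/2$ rounds.

By Step 2, we may assume below that the minimum in the theorem exceeds a large absolute constant, so that $M\ge1$.

In the next two steps we require $32Mq\le C$. We reserve at most $4Mq\le N/8$ agents of $B$ and remove them from $S_1$ and $S_2$. Both sets retain at least $N/8$ agents and remain at distance at least $D_*$.

**Step 3: mixtures.** Let $n_0\in[Mq,2Mq)$ be a power of two. Keep $Mq$ rows of a Hadamard matrix of order $n_0$, and let $\psi_1,\dots,\psi_{n_0}\in\{\pm1\}^{Mq}$ be the resulting columns. They satisfy $\sum_j\psi_j\psi_j^\top=n_0I$.

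Put $H=16\sqrt M/A$. Give $2n_0$ reserved agents the parameters $\pm H\psi_j$, which sum to zero. Assign the other agents as in (5), using the reduced sets $S_1,S_2$. This is a $\Gamma$-sharing with
$$\Gamma=16\max\{1,\sqrt{Mq}/A\}.$$

We check coverage. Any $\theta\ne0$ can be written as $\sum_j\upsilon_jH\psi_j$ with $\upsilon_j=\langle\theta,\psi_j\rangle/(Hn_0)$, and
$$\|\upsilon\|_1\le\sqrt{n_0}\,\|\upsilon\|_2=\|\theta\|/H .$$
Give the agent holding $\pm H\psi_j$ the weight $\frac12\big(|\upsilon_j|/\|\upsilon\|_1\pm\upsilon_j\big)$. These weights sum to one, represent $\theta$, and have $\ell_1$-norm $\max\{1,\|\upsilon\|_1\}$. For $\theta=s$ this norm is at most $A$. The losses span a space of dimension at most $Mq+1\le C$, so the instance lies in $\mathcal M(C,A)$.

When $A=1$, every unreserved agent has $\|\theta^i\|\le H$. Its loss is therefore a convex combination of the $2n_0\le C$ reserved losses, as claimed after the theorem.

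The conditions $32Mq\le C$ and $M\Gamma\le c_0T$ allow
$$M=\Omega\big(\min\{C/q,\ (AT)^{2/3}q^{-1/3},\ T\}\big).$$
Lemma 5.2 gives the bound for $\mathcal M(C,A)$.

**Step 4: one class per agent.** Put
$$n_1=\Big\lfloor\frac N{16Mq}\Big\rfloor\ge\frac N{32Mq},\qquad H=\frac N{n_1\sqrt q}\le32M\sqrt q .$$
The classes have parameters $0$ and $\pm H\mathbf e_l$, where $\mathbf e_1,\dots,\mathbf e_{Mq}$ are the coordinate vectors. Place one agent of each of these $2Mq+1$ classes among the reserved agents. Their parameters sum to zero.

For each coordinate $l$, fix a group of $n_1$ agents in $S_1$ and a group of $2n_1$ agents in $S_2$. These groups can be chosen disjoint, since $2n_1Mq\le N/8$. Let $\bar s_l,\bar\alpha_l\in\{\pm1\}$ be the signs of the $l$-th coordinates of $s$ and $\alpha$. Give the two groups the parameters
$$H\bar\alpha_l\,\mathbf e_l\qquad\text{and}\qquad H\,\frac{\bar s_l-\bar\alpha_l}2\,\mathbf e_l ,$$
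respectively. Give all remaining agents the parameter $0$.

Every agent now holds one of the listed classes, so the instance lies in $\mathcal S(C)$. The mean parameter has $l$-th coordinate $n_1H\bar s_l/N=\bar s_l/\sqrt q$, so it equals $s$. We thus have a $\Gamma$-sharing with $\Gamma=32M\sqrt q$.

The conditions $32Mq\le C$ and $M\Gamma\le c_0T$ allow
$$M=\Omega\big(\min\{C/q,\ \sqrt T\,q^{-1/4}\}\big).$$
Lemma 5.2 gives the bound for $\mathcal S(C)$. ∎
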